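\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Proof Of The Regret Bound For Hybrid RL With Limited Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid Reinforcement Learning (RL) lets an agent combine logged trajectories with its own exploration. \citet{tan2024natural} bound the regret of an optimistic hybrid algorithm, DISC-GOLF, in terms of the best division of the state-action space into a part that the logs cover and a part left to exploration. Their proof rests on the concentration lemmas for GOLF and on two reweighted Cauchy--Schwarz arguments. We give a short proof that invokes no earlier result. Its only probabilistic ingredient is a one-sided bound on the empirical squared loss, obtained from Markov's inequality. This one bound yields both optimism and control of the Bellman error on past data. The regret bound then follows in a few lines, with explicit constants, for infinite function classes and overlapping partitions. We also show by example that the printed statement needs two small corrections, concerning the scale of the confidence radius and the first episode.
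\end{abstract}

\section{Introduction}

An RL agent can learn from trajectories that someone else has logged, or from trajectories that it generates itself. Hybrid RL gives it both. \citet{song2023hybrid} analyze this setting when the logs cover a good policy. For tabular problems, \citet{li2023reward} weaken that requirement by dividing the state-action space into a covered region and a region that must be explored.

\citet{tan2024natural} carry this division over to general function approximation. Their algorithm, DISC-GOLF, is the GOLF algorithm of \citet{jin2021bellman} with the logs added to its regression data. They bound its regret by a concentrability coefficient on one region plus the sequential extrapolation coefficient (SEC) of \citet{xie2022role} on the other, for all divisions at once. The same division has since been used for linear MDPs \citep{tan2024hybrid} and for actor-critic methods \citep{tan2025actor}. \citet{huang2025augmenting} give a different analysis of warm-started algorithms, which assumes a valid uncertainty oracle and uses a different coverage coefficient.

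The proof of \citet{tan2024natural} has several layers. It imports a regret decomposition and applies a reweighted Cauchy--Schwarz inequality on each region. It controls the resulting weights by attaching auxiliary functions to the offline episodes, so that the concentration results of \citet{jin2021bellman} apply. Those results are two lemmas, one for optimism and one for the in-sample error, each proved with Freedman's inequality and a covering argument. It is natural to ask {\it how little of this is needed for a complete proof.}

\paragraph{Our Contributions.}
We prove the theorem from a single inequality (Lemma~\ref{lem:growth}): up to a fixed slack, the empirical loss grows quadratically as one moves away from the Bellman backup. Two things follow at once. No function fits the data much better than the backup, which gives optimism. A function that fits nearly as well as the backup is close to it, which bounds the in-sample error. The inequality does not distinguish offline from online episodes, and the rest of the proof is deterministic. The whole argument, concentration and covering included, is in Appendices~\ref{app:thm} and~\ref{app:lem}.

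The tools are not new, and our contribution is the shorter route. A one-sided inequality of this shape, with empirical norms, underlies the least-squares confidence sets of \citet{russo2014learning}. \citet{dann2021provably} bound exponential moments of the excess Bellman loss in their analysis of posterior sampling, and \citet{bakhtiari2026eluder} analyze GOLF with general losses through Bernstein-type bounds on the excess loss. The quadratic bound on the exponential that we use is the one behind the Freedman-type inequality of \citet{beygelzimer2011contextual}. The telescoping identity is due to \citet{jiang2017contextual}, and the transfer of Bellman error from the logs to another policy is standard \citep{xie2021bellman,song2023hybrid}. The algorithm, the partial complexity measures and the bound itself are due to \citet{tan2024natural}.

\section{Problem Setup}

\paragraph{Notation.}
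There are $N_{\off}\ge1$ offline episodes and $T=N_{\on}\ge1$ online episodes, and $N=N_{\off}+N_{\on}$. For a distribution $d$, let $\|\phi\|_{2,d}^2=\E_d[\phi^2]$. Logarithms are natural. As usual, functions and sets are measurable, maxima are attained, and ties are broken by a fixed rule.

\paragraph{Episodic MDPs.}
The MDP has states $\gS$, actions $\gA$, horizon $H$, transition kernels $P_h$, rewards $R_h:\gS\times\gA\to[0,1]$ and a fixed initial state $s_1$. Put $\gX=\gS\times\gA\times[H]$. A policy $\pi$ has value $V_1^\pi(s_1)=\E_\pi[\sum_{h=1}^H r_h]$, and $d_h^\pi$ is the law of $(s_h,a_h)$ under $\pi$. The optimal value functions are $V^\star$ and $Q^\star$.

\paragraph{Hybrid RL.}
The offline episodes are independent runs of a policy $\pi_{\off}$, and $\mu_h=d_h^{\pi_{\off}}$. The learner then plays $\pi^{(1)},\dots,\pi^{(T)}$, and its regret is
\[
\Reg(N_{\on})=\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^{(t)}}(s_1)\big).
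\]
We bound this random variable with high probability. A bound that holds with probability $1-\delta$ also bounds the expected regret, after adding $\delta HT$.

We number all episodes $i=1,\dots,N$, with the offline ones first, and write $\pi_i$ for the policy of episode $i$. Thus $\pi_i=\pi_{\off}$ for $i\le N_{\off}$, and $\pi_{N_{\off}+t}=\pi^{(t)}$. In both cases $\pi_i$ is determined by the episodes before $i$.

\paragraph{Function Approximation.}
The learner has a class $\gF=\gF_1\times\dots\times\gF_H$ with $\gF_h\subseteq[0,H]^{\gS\times\gA}$, and we set $\gF_{H+1}=\{0\}$. Its covering number at radius $\rho$ in the supremum norm is $\gN_\gF(\rho)$. The Bellman backup and Bellman error are
\[
\gT_hg(s,a)=R_h(s,a)+\E_{s'\sim P_h(\cdot\mid s,a)}\Big[\max_{a'}g(s',a')\Big],\qquad \gE_hf=f_h-\gT_hf_{h+1}.
\]

\begin{aspt}[Bellman Completeness]\label{aspt:complete}
$\gT_h\gF_{h+1}\subseteq\gF_h$ for every $h\in[H]$.
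\end{aspt}

Since $Q^\star_{H+1}=0$ and $Q^\star_h=\gT_hQ^\star_{h+1}$, this gives $Q^\star\in\gF$.

\section{Measures of Complexity}

Following \citet{tan2024natural}, a \emph{partition} is any pair of sets with $\gX_{\off}\cup\gX_{\on}=\gX$. The sets may overlap. At step $h$, we write $\ind_{\off}$ and $\ind_{\on}$ for their indicators as functions of $(s,a)$.

\paragraph{Offline Complexity Measure.}
With the convention $0/0=0$, the partial all-policy concentrability coefficient is
\[
c_{\off}(\gF,\gX_{\off})=\max_h\,\sup_{f\in\gF}\,\sup_\pi\frac{\|\ind_{\off}\,\gE_hf\|^2_{2,d_h^\pi}}{\|\ind_{\off}\,\gE_hf\|^2_{2,\mu_h}}.
\]

\paragraph{Online Complexity Measure.}
The partial SEC is
\[
c_{\on}(\gF,\gX_{\on},T)=\max_h\,\sup_{f^{(1)},\dots,f^{(T)}\in\gF}\ \sup_{\pi^{(1)},\dots,\pi^{(T)}}\ \sum_{t=1}^T\frac{\big(\E_{d_h^{\pi^{(t)}}}[\ind_{\on}\,\gE_hf^{(t)}]\big)^2}{H^2\vee\sum_{j<t}\|\ind_{\on}\,\gE_hf^{(t)}\|^2_{2,d_h^{\pi^{(j)}}}}.
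\]
In both definitions the policies may range over all policies or only over those greedy for a member of $\gF$. Our proof works for either choice.

\section{Online Finetuning From Offline Data}

\paragraph{The Algorithm.}
Let $(s_h^i,a_h^i,r_h^i,s_{h+1}^i)$ be the transition at step $h$ of episode $i$. The squared loss on the first $n$ episodes is
\[
\gL_{n,h}(u,g)=\sum_{i=1}^n\Big(u(s_h^i,a_h^i)-r_h^i-\max_{a'}g(s_{h+1}^i,a')\Big)^2.
\]

\begin{algorithm}[h]
\caption{DISC-GOLF \citep{tan2024natural}, with confidence radius $\gamma$}
\label{alg:golf}
\begin{algorithmic}[1]
\For{$t=1,\dots,N_{\on}$}
\State With $n=N_{\off}+t-1$, form the confidence set
\[
\gF^{(t-1)}=\Big\{f\in\gF:\ \gL_{n,h}(f_h,f_{h+1})-\inf_{u\in\gF_h}\gL_{n,h}(u,f_{h+1})\le\gamma\ \text{ for all }h\in[H]\Big\}.
\]
\State Choose $f^{(t)}\in\gF^{(t-1)}$ to maximize $\max_af_1(s_1,a)$.
\State Play one episode with the policy $\pi^{(t)}$ that is greedy for $f^{(t)}$.
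\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Main Result.}
The following is Theorem~1 of \citet{tan2024natural}, with explicit constants.

\begin{thm}[Regret Bound for DISC-GOLF]\label{thm:main}
Let Assumption~\ref{aspt:complete} hold, let $\delta\in(0,1)$, and let $\beta\ge128\log(NH\gN_\gF(1/N)/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:golf} with radius $\gamma=H^2\beta$ satisfies
\begin{equation}\label{eq:main}
\Reg(N_{\on})\le2\inf_{\gX_{\off}\cup\gX_{\on}=\gX}\left(\sqrt{\beta H^4\frac{N_{\on}^2}{N_{\off}}\,c_{\off}(\gF,\gX_{\off})}+\sqrt{\beta H^4N_{\on}\,c_{\on}(\gF,\gX_{\on},N_{\on})}\right).
\end{equation}
If the first confidence set is replaced by $\gF^{(0)}=\gF$, the same bound holds with $H$ added.
\end{thm}

The proof is in Appendix~\ref{app:thm}. The statement differs from the printed one in two details, and Section~\ref{sec:cases} shows that neither can be avoided.

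First, the printed algorithm uses the radius $\beta=c_1\log(NH\gN_\gF(1/N)/\delta)$, whereas squared losses have scale $H^2$. If $c_1$ is an absolute constant, the radius must be rescaled, and we use $H^2\beta$. If $c_1$ may depend on $H$, then Theorem~\ref{thm:main} covers the printed radius with $c_1=128H^2$, and its bound is smaller than the printed one by a factor of order $H$.

Second, the printed pseudocode sets $\gF^{(0)}=\gF$, so its first episode ignores the logs. The theorem covers both initializations. The added $H$ changes only the constant whenever the right side of \eqref{eq:main} is at least $H$.

\paragraph{What The Proof Removes.}
One inequality replaces the separate concentration arguments for optimism and for the in-sample error. Only one tail is needed, and the variance is absorbed into the mean within each episode, so no martingale tail theorem is used. Offline episodes need no auxiliary functions or confidence sets. Finally, neither region is reweighted. The offline error is bounded one episode at a time, and the online error by noting that every denominator in the SEC is at most $4\gamma$.

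\section{Case Studies}\label{sec:cases}

Two small instances show that the printed statement, read literally, fails without the corrections above. They play no part in the proof of Theorem~\ref{thm:main}, and are verified in Appendix~\ref{app:cases}.

\subsection{The Confidence Radius.}
A radius that is too small lets one unlucky transition exclude $Q^\star$ forever.

\begin{prop}\label{prop:radius}
Fix $c_1>0$ and $\delta=1/4$, and put $\beta=c_1\log(NH\gN_\gF(1/N)/\delta)$. For all large $H$, there is a Bellman-complete instance on which the right side of \eqref{eq:main} is $O(H^4\log H)$, but the radius $\gamma=\beta$ gives regret $\Omega(H^5)$ with probability at least $1/2$. This holds under either initialization.
\end{prop}

\subsection{The First Episode.}
An episode that ignores the logs cannot benefit from them, however many there are.

\begin{prop}\label{prop:first}
There is a Bellman-complete instance with $H=N_{\on}=1$ on which the initialization $\gF^{(0)}=\gF$ gives regret $1/2$, while for $\beta=O(\log N)$ the right side of \eqref{eq:main} tends to $0$ as $N_{\off}\to\infty$.
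\end{prop}

\section{Conclusion and Discussion}

The regret bound for DISC-GOLF follows from one lower bound on the empirical loss and a telescoping sum. That lower bound does not mention the partition, which is why a single event serves all partitions and the algorithm need not know the best one.

\paragraph{Limitations and Future Work.}
We have kept the assumptions and the rate of \citet{tan2024natural}, and have not optimized the constants. In particular, we do not address their questions of using single-policy concentrability or reducing the power of $H$. The proof does show where each assumption enters. Beyond $Q^\star\in\gF$, completeness is used only to obtain \eqref{eq:insample}, and all-policy coverage is used only in \eqref{eq:off}.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We need one lemma, which is proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:growth}
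Let $\gamma\ge128H^2\log(NH\gN_\gF(1/N)/\delta)$. With probability at least $1-\delta$, for all $n\in[N]$, $h\in[H]$, $u\in\gF_h$ and $g\in\gF_{h+1}$,
\begin{equation}\label{eq:growth}
\gL_{n,h}(u,g)-\gL_{n,h}(\gT_hg,g)\ \ge\ \frac12\sum_{i=1}^n\|u-\gT_hg\|^2_{2,d_h^{\pi_i}}-\gamma.
\end{equation}
\end{lem}

Work on this event, and write $d_h^{(t)}=d_h^{\pi^{(t)}}$ and $\gE_h^{(t)}=\gE_hf^{(t)}$.

\paragraph{Two Uses Of The Lemma.}
Fix $t$ and let $n=N_{\off}+t-1$. Take $g=Q^\star_{h+1}$ in \eqref{eq:growth}, so that $\gT_hg=Q^\star_h$. The right side is at least $-\gamma$ for every $u$ and $h$, which says that $Q^\star\in\gF^{(t-1)}$.

Now take $(u,g)=(f_h^{(t)},f_{h+1}^{(t)})$. The left side of \eqref{eq:growth} is at most $\gamma$, because $f^{(t)}\in\gF^{(t-1)}$ and $\gT_hg\in\gF_h$. Hence
\begin{equation}\label{eq:insample}
N_{\off}\|\gE_h^{(t)}\|^2_{2,\mu_h}+\sum_{j<t}\|\gE_h^{(t)}\|^2_{2,d_h^{(j)}}\le4\gamma.
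\end{equation}

\paragraph{Telescoping.}
Since $Q^\star\in\gF^{(t-1)}$, the choice of $f^{(t)}$ gives $V_1^\star(s_1)\le\max_af_1^{(t)}(s_1,a)$. Since $\pi^{(t)}$ is greedy for $f^{(t)}$ and $f^{(t)}_{H+1}=0$,
\begin{equation}\label{eq:tele}
V_1^\star(s_1)-V_1^{\pi^{(t)}}(s_1)
\le\E_{\pi^{(t)}}\sum_{h=1}^H\Big(f_h^{(t)}(s_h,a_h)-r_h-f_{h+1}^{(t)}(s_{h+1},a_{h+1})\Big)
=\sum_{h=1}^H\E_{d_h^{(t)}}[\gE_h^{(t)}].
\end{equation}

\paragraph{Splitting.}
Fix any partition whose coefficients $c_{\off}$ and $c_{\on}$ are finite, and let $b_{t,h}=\E_{d_h^{(t)}}[\ind_{\on}\gE_h^{(t)}]$. We have $0\le1-\ind_{\on}\le\ind_{\off}$. So Jensen's inequality, the definition of $c_{\off}$ and \eqref{eq:insample} give
\begin{equation}\label{eq:off}
\E_{d_h^{(t)}}[\gE_h^{(t)}]-b_{t,h}\le\|\ind_{\off}\gE_h^{(t)}\|_{2,d_h^{(t)}}\le\sqrt{c_{\off}}\,\|\gE_h^{(t)}\|_{2,\mu_h}\le\sqrt{4\gamma c_{\off}/N_{\off}}.
\end{equation}
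Next evaluate the sum defining $c_{\on}$ at the functions and policies that the algorithm chose. Its numerators are $b_{t,h}^2$. Its denominators are at most $4\gamma$, by \eqref{eq:insample} and $H^2\le4\gamma$. Therefore
\begin{equation}\label{eq:on}
\sum_{t}b_{t,h}^2\le4\gamma c_{\on},\qquad\text{and so}\qquad\sum_{t}b_{t,h}\le\sqrt{4\gamma Tc_{\on}}.
\end{equation}
Summing \eqref{eq:tele} over $t$ and using \eqref{eq:off} and \eqref{eq:on},
\[
\Reg(N_{\on})\le HT\sqrt{4\gamma c_{\off}/N_{\off}}+H\sqrt{4\gamma Tc_{\on}}.
\]
The event of Lemma~\ref{lem:growth} does not depend on the partition, so we may take the infimum. With $\gamma=H^2\beta$, this is \eqref{eq:main}.

If $\gF^{(0)}=\gF$, the same argument applies with the sums over $t$ restricted to $t\ge2$, and the first episode costs at most $H$. \qed

\section{Proof of Lemma~\ref{lem:growth}}\label{app:lem}

Fix $h$, $u$ and $g$. For the transition $(s,a,r,s')$ at step $h$ of episode $i$, consider the three numbers
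\[
x=u(s,a),\qquad m=\gT_hg(s,a),\qquad y=r+\max_{a'}g(s',a'),
\]
all of which lie in $[0,2H]$. Let $\E_i$ denote expectation given the episodes before $i$, and put
\[
Z_i=(x-y)^2-(m-y)^2=(x-m)(x+m-2y),\qquad v_i=\E_i[(x-m)^2]=\|u-\gT_hg\|^2_{2,d_h^{\pi_i}}.
\]
In this notation, \eqref{eq:growth} says that $W_n:=\sum_{i\le n}(v_i/2-Z_i)\le\gamma$.

\paragraph{One Pair.}
Given the earlier episodes and $(s,a)$, the mean of $y$ is $m$, so $\E_iZ_i=v_i$. Also $|Z_i|\le4H|x-m|\le8H^2$, so $\E_iZ_i^2\le16H^2v_i$. Let $\lambda=1/(32H^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\E_ie^{-\lambda Z_i}\le1-\lambda v_i+16H^2\lambda^2v_i=1-\lambda v_i/2\le e^{-\lambda v_i/2}.
\]
The earlier episodes determine $v_i$, so the tower rule gives $\E e^{\lambda W_n}\le1$. By Markov's inequality, for any $\delta'>0$,
\begin{equation}\label{eq:markov}
\Pr\big(W_n>32H^2\log(1/\delta')\big)\le\delta'.
\end{equation}

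\paragraph{All Pairs.}
Let $M=\gN_\gF(1/N)$. Taking one member of $\gF_h$ from each ball of a cover gives at most $M$ representatives, with every member of $\gF_h$ within $2/N$ of one of them. Apply \eqref{eq:markov} with $\delta'=\delta/(NHM^2)$ to every $n$, every $h$ and every pair of representatives. With probability at least $1-\delta$, all of these satisfy $W_n\le32H^2\log(NHM^2/\delta)$.

Replacing an arbitrary pair $(u,g)$ by its representatives moves each of $x,m,y$ by at most $2/N$, whatever the transition. It therefore moves each of $(x-y)^2$, $(m-y)^2$ and $(x-m)^2$ by at most $4H\cdot4/N$, and moves $W_n$ by at most $n\cdot\frac52\cdot16H/N\le40H$. Let $\ell=\log(NHM/\delta)$, which is at least $\log2$ because $N\ge2$. Then, for every $n$, $h$, $u$ and $g$,
\[
W_n\le64H^2\ell+40H\le128H^2\ell\le\gamma. \tag*{\qed}
\]

\section{Proofs of Case Studies}\label{app:cases}

\subsection{Proof of Proposition~\ref{prop:radius}}

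Let $K=H-1$, $N_{\off}=1$ and $T=H^4$. At $s_1$ there are two actions, both with reward $0$. The \emph{safe} action leads to an absorbing state that pays $1/4$ per step. The \emph{risky} action leads, with equal probabilities, to an absorbing state that pays $1$ per step or to one that pays $0$. Their $Q^\star$-values are $K/4$ and $K/2$.

Let $\gF_h=\{Q_h^\star\}$ for $h\ge2$, and let $\gF_1=\{Q_1^\star,q\}$, where $q$ agrees with $Q^\star_1$ except that $q(s_1,\text{risky})=0$. This class is Bellman complete, and $\beta=O(\log H)$. The offline policy plays safe.

The logs do not separate $q$ from $Q_1^\star$, so the first online episode selects $Q^\star$ and plays risky. With probability $1/2$ it reaches the state that pays $0$. The loss of $Q_1^\star$ then exceeds that of $q$ by $K^2/4$, which is larger than $\beta$ for large $H$, so $Q^\star$ is excluded. From then on the algorithm plays safe, and the difference in loss never changes. The regret is $(T-1)K/4=\Omega(H^5)$.

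To bound the right side of \eqref{eq:main}, take $\gX_{\off}=\emptyset$ and $\gX_{\on}=\gX$, so that $c_{\off}=0$. The only nonzero Bellman error is $-K/2$, at $(s_1,\text{risky})$ in step $1$. If the $t$-th policy of a sequence plays risky with probability $p_t$, then the sum defining $c_{\on}$ is at most
\[
\sum_{t=1}^T\frac{p_t}{1\vee\sum_{j<t}p_j}\le4\sum_{t=1}^T\log\frac{1+\sum_{j\le t}p_j}{1+\sum_{j<t}p_j}\le4\log(1+T).
\]
Here we used $1\vee z\ge(1+z)/2$, and $z\le2\log(1+z)$ on $[0,1]$. The right side of \eqref{eq:main} is thus $O(H^2\sqrt{\beta T\log T})=O(H^4\log H)$. \qed

\subsection{Proof of Proposition~\ref{prop:first}}

Take one state and two actions with rewards $(1/2,0)$. Let $\gF_1=\{(1/2,0),(1/2,1)\}$, which is Bellman complete, and let the offline policy be uniform. With $\gF^{(0)}=\gF$, the algorithm selects $(1/2,1)$, plays the second action, and incurs regret $1/2$. The partition $\gX_{\off}=\gX$, $\gX_{\on}=\emptyset$ has $c_{\off}=2$ and $c_{\on}=0$. So the right side of \eqref{eq:main} is at most $2\sqrt{2\beta/N_{\off}}$, which tends to $0$. \qed

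\end{document}
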